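# The Cost of Envy-Freeness in Additively Separable Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much efficiency is lost when a partition of $n$ players in an additively separable hedonic game must be envy-free up to $k$ players (EF$k$). We construct games with symmetric and strict preferences in which a single partition gives *every* player $\Omega(n/k)$ times his utility in *any* individually rational EF$k$ partition. For symmetric preferences, this factor is optimal up to a constant for all $1\le k<n$. Without individual rationality, the same tight bound holds for general preferences. For symmetric and strict preferences, exact Pareto optimality then remains incompatible with EF$k$ for $k$ up to about $n/9$. Finally, for symmetric and strict preferences, it is $\Sigma_2^p$-hard to distinguish games with a Pareto optimal, envy-free and Nash stable partition from games in which no individually rational and Pareto optimal partition is envy-free up to $(1/2-\varepsilon)n$ players.

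## 1 Introduction

When people are divided into teams, two demands come naturally. No other division should be better for everybody, and nobody should wish to be in somebody else's place. Hedonic games [11, 4] model such situations by letting each player care only about the members of his own coalition. In an *additively separable hedonic game* (ASHG), his utility is the sum of the values he assigns to them.

Aziz, Brandt, and Seedig [1] examined both demands in ASHGs. They showed that a Pareto optimal and envy-free partition need not exist and that deciding its existence is $\Sigma_2^p$-complete. Barrot and Yokoo [3] considered justified envy and found preference restrictions under which fairness and Pareto optimality can be combined. Hanaka et al. [13] studied the complexity of maximizing welfare among envy-free partitions, and Bullinger [7] that of Pareto optimality with and without individual rationality.

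These results do not say how large the conflict between the two demands is. For indivisible goods with additive utilities it is very small. Envy-freeness up to one good [16, 6] is always compatible with Pareto optimality [8], although this fails beyond additivity [17, 9]. The hardness proof in [1] embeds an additive allocation problem into an ASHG, so one may hope that the same relaxation helps here. Li et al. [15] and Deligkas et al. [10] adapted it to coalition formation, for nonnegative values and coalitions of prescribed sizes. We know of no earlier bounds on its compatibility with Pareto optimality in ASHGs with unrestricted coalition sizes.

**Contribution.** We show that relaxing envy-freeness does not resolve the conflict.

In Section 3, we consider individually rational partitions under symmetric preferences. Requiring envy-freeness up to $k$ players can cost a factor of $\Omega(n/k)$, and this is tight. The loss is suffered by all players at once, relative to one fixed partition. The lower bound holds for strict preferences, and it survives if envy is also forgiven up to any constant factor.

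In Section 4, we drop individual rationality. For general preferences the optimal factor is again $\Theta(n/k)$, and three values suffice for the lower bound. For symmetric and strict preferences, exact Pareto optimality still requires $k$ to be linear in $n$.

In Section 5, we extend the $\Sigma_2^p$-completeness theorem of [1] to symmetric and strict preferences. For individually rational partitions, hardness persists when almost half of all players may be disregarded in each comparison.

## 2 Preliminaries

### 2.1 Hedonic games

An ASHG consists of a set $N$ of $n$ players and a value $v_i(j)$ for all distinct $i,j\in N$. For $S\subseteq N$, let $v_i(S)=\sum_{j\in S\setminus\{i\}}v_i(j)$. If $\pi$ is a partition of $N$, then $\pi(i)$ is the coalition of $i$, and $u_\pi(i)=v_i(\pi(i))$ is his utility.

Player $j$ is a *friend* of $i$ if $v_i(j)>0$ and an *enemy* if $v_i(j)<0$. Preferences are *strict* if no value is zero. They are *symmetric* if $v_i(j)=v_j(i)$ throughout, in which case we write $v(i,j)$.

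### 2.2 Fair and optimal partitions

A partition $\pi$ is *individually rational* if all utilities are nonnegative. It is *Nash stable* if $u_\pi(i)\ge v_i(S)$ for all $i\in N$ and $S\in\pi\cup\{\emptyset\}$. Its *welfare* is the sum of the utilities.

For $\beta\ge1$, a partition $\pi$ is *$\beta$-Pareto optimal* if there is no partition $\pi'$ with $u_{\pi'}(i)\ge\beta u_\pi(i)$ for all $i$ and strict inequality for some $i$. The case $\beta=1$ is Pareto optimality.

For an integer $k\ge0$, a partition $\pi$ is *envy-free up to $k$ players* (EF$k$) if for all $i\in N$ and $j\notin\pi(i)$ there is a set $X$ of at most $k$ players such that

$$v_i(\pi(i)\setminus X)\ \ge\ v_i\big(\pi(j)\setminus(X\cup\{j\})\big).\tag{1}$$

We describe (1) by saying that $i$ *replaces* $j$ and the players in $X$ are *deleted*. EF0 is envy-freeness in the sense of [1]. As in the division of goods and chores [2], players may be deleted from both coalitions. Our negative results therefore also cover the stronger notion that deletes only from the envied coalition.

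For $0<\alpha\le1$, an individually rational partition is *$\alpha$-EF$k$* if the same condition holds with the right-hand side of (1) multiplied by $\alpha$.

## 3 Cost of envy-freeness with individual rationality

Our first construction has two groups whose members want to stay together. Each group is watched by outsiders with nested sets of enemies. However a group is divided, some outsider is shut out of all its parts and has only one enemy in one of them. His envy forces the parts to be small.

**Theorem 1.** *Let $0<\alpha\le1$ and $n=4m$ with $m\ge2$. There is an ASHG with $n$ players and symmetric and strict preferences, together with a partition $\pi^*$, such that*

$$u_{\pi^*}(i)\ >\ \frac{\alpha^3n}{88(k+1)}\,u_\pi(i)$$

*for every $k\ge0$, every individually rational $\alpha$-EF$k$ partition $\pi$, and every player $i$.*

*Proof.* For $s\in\{0,1\}$, take players $P^s=\{p^s_1,\dots,p^s_m\}$ and $Q^s=\{q^s_1,\dots,q^s_m\}$. Write $P=P^0\cup P^1$ and $Q=Q^0\cup Q^1$. Let

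$$W=\lceil 2/\alpha^2\rceil,\qquad M=(W+2)m,\qquad L=m(M+1).$$

The symmetric values are as follows.

- Two players in the same set $P^s$ have value $L$.
- A player in $P^0$ and a player in $P^1$ have value $-(m+1)L$.
- $v(q^s_l,p^s_j)=-M$ if $j\le l$, and $v(q^s_l,p^s_j)=W$ if $j>l$.
- A player in $Q^s$ and a player in $P^{1-s}$ have value $1$.
- Two players in $Q$ have value $1/(2m)$.

The partition $\pi^*=\{P^0\cup Q^1,\ P^1\cup Q^0\}$ gives more than $(m-1)L$ to each player in $P$ and more than $m$ to each player in $Q$.

For a player in $P$, the absolute values of his values for $Q$ sum to at most $L$, so all his positive values sum to at most $mL$. For a player in $Q$, the values for $Q$ sum to less than $1$, and all positive values sum to less than $M$. Let $\pi$ be individually rational and $\alpha$-EF$k$. It follows that no coalition of $\pi$ meets both $P^0$ and $P^1$, and that no player in $Q$ is together with an enemy.

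Let $\sigma$ be the maximum of $|S\cap P^s|$ over $S\in\pi$ and $s\in\{0,1\}$. By symmetry, assume $\sigma=|D\cap P^0|$ for some $D\in\pi$. In each coalition meeting $P^0$, call the member of $P^0$ with the smallest index the *leader*. Let $p=p^0_l$ be the leader with the largest index, and put $C=\pi(p)$ and $c=|C\cap P^0|$.

Consider $q=q^0_l$. Every leader is his enemy, so $\pi(q)$ does not meet $P^0$. Hence he values every subset of $\pi(q)$ at no more than $\sigma+1$. All members of $C\setminus\{p\}$ are his friends, and $c-1$ of them have value $W$. Letting $q$ replace $p$ gives $\sigma+1\ge\alpha W(c-1-k)$, and therefore

$$c\le k+1+\tfrac{\alpha}{2}(\sigma+1).\tag{2}$$

Next consider $p$, who values every subset of $C$ at no more than $cL$. If $C\ne D$, let him replace a member of $D\cap P^0$. After at most $k$ deletions, this is worth at least $(\sigma-1-k)L-L$. Thus

$$c\ge\alpha(\sigma-k-2).\tag{3}$$

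If $C=D$, then $c=\sigma$ and (3) holds as well. Combining (2) and (3) and using $\alpha\le1$, we get $\alpha\sigma/2\le2k+7/2$, that is,

$$\sigma\le(4k+7)/\alpha.$$

In $\pi$, a player in $P$ thus has utility at most $\sigma L\le7(k+1)L/\alpha$, whereas in $\pi^*$ he has more than $(m-1)L\ge nL/8$. Since $W\le3/\alpha^2$, a player in $Q$ has utility at most $W\sigma+1\le22(k+1)/\alpha^3$, whereas in $\pi^*$ he has more than $n/4$. The inequality follows in both cases. ∎

The dependence on $n$ and $k$ cannot be improved.

**Theorem 2.** *For $1\le k<n$, every ASHG with $n$ players and symmetric preferences has an individually rational EF$k$ partition that is $(2n/k)$-Pareto optimal.*

*Proof.* Let $\pi$ maximize welfare among the partitions whose coalitions have at most $k+1$ members. By symmetry, splitting off a player with negative utility would raise welfare, so $\pi$ is individually rational. Taking $X=\pi(j)\setminus\{j\}$ in (1) shows that $\pi$ is EF$k$.

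Let $\pi^\circ$ maximize welfare among all partitions. Each of its coalitions contributes nonnegative welfare, since it could otherwise be dissolved. Cut every coalition of size $c>k+1$ uniformly at random into $\lfloor c/(k+1)\rfloor$ blocks of size $k+1$ and some singletons. At least half of its players lie in blocks. All pairs in the coalition therefore stay together with the same probability, which is at least $k/(2(c-1))\ge k/(2n)$.

By taking expectations, the welfare of $\pi$ is at least $k/(2n)$ times that of $\pi^\circ$. A partition violating the $(2n/k)$-Pareto optimality of $\pi$ would have greater welfare than $\pi^\circ$, which is impossible. ∎

Values of very different magnitudes are needed in Theorem 1. Suppose that preferences are symmetric, all positive values are at least $1$, and all negative values are at least $-k$. A partition $\pi$ of maximum welfare is Pareto optimal and Nash stable [4], so $v_i(\pi(j)\setminus\{j\})\le u_\pi(i)+k$. Deleting $k$ friends of $i$ from this set, or all of them if there are fewer, shows that $\pi$ is EF$k$.

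## 4 Cost of envy-freeness without individual rationality

Without individual rationality there are many more ways to avoid envy. The grand coalition is envy-free, and a player can be placed with enemies who are then deleted in (1). The games in this section rule out all such escapes. As in the examples of Tröbst and Vazirani [19] for fractional matchings, we compare the fair outcomes with one dominating outcome.

**Theorem 3.** *Let $n=3m$ with $m\ge2$. There is an ASHG with $n$ players and values in $\{-6,1,2\}$ in which one partition gives every player utility $n/3-1$, while for each $k\ge0$ every EF$k$ partition gives every player utility at most $12k+1$. Conversely, every ASHG with any number $n$ of players has, for $1\le k<n$, an EF$k$ partition that is $(n/k)$-Pareto optimal.*

*Proof.* Take three sets $T_0,T_1,T_2$ of $m$ players each, with indices modulo $3$. A player in $T_t$ assigns value $1$ to the other members of $T_t$, value $2$ to those of $T_{t+1}$, and value $-6$ to those of $T_{t-1}$. The partition $\{T_0,T_1,T_2\}$ gives everybody $m-1$.

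Let $\pi$ be EF$k$, put $\Delta=6k+1$, and define

$$f_t(S)=|S\cap T_t|+2|S\cap T_{t+1}|-6|S\cap T_{t-1}|.$$

A player in $S\cap T_t$ values $S$ at $f_t(S)-1$. Replacing a member of another coalition $S'$ is worth at least $f_t(S')-2$ to him. Each deletion changes the difference by at most $6$. Hence, for all $S,S'\in\pi$,

$$S\cap T_t\ne\emptyset\quad\Longrightarrow\quad f_t(S)\ge f_t(S')-\Delta.\tag{4}$$

Let $F$ be the maximum of $f_t(S)$ over all $t$ and $S\in\pi$. By cyclic symmetry, assume that it is attained for $t=0$. All utilities are at most $F-1$, so it suffices to show $F\le2\Delta$.

Suppose $F>2\Delta$. Since $|T_0|=|T_1|$, there is a coalition $S\in\pi$ whose counts $x_t=|S\cap T_t|$ satisfy $x_0\ge1$ and $x_0\ge x_1$. By (4), $f_0(S)\ge F-\Delta>\Delta$.

If $x_1=0$, then $f_2(S)\ge2x_0\ge2f_0(S)\ge2(F-\Delta)>F$, a contradiction.

If $x_1\ge1$, note that $f_0(S)+f_1(S)=-5x_0+3x_1-4x_2\le0$, so $f_1(S)<-\Delta$. By (4), every $S'\in\pi$ has $f_1(S')<0$ and therefore meets $T_0$. By (4) again, every $S'\in\pi$ has $f_0(S')\ge F-\Delta>0$. This contradicts $\sum_{S'\in\pi}f_0(S')=-3m$.

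For the converse, use the partition into singletons if nobody has a friend. Otherwise choose a player $i$ who has a friend. Put him together with his $k$ most valued friends, or all of them if there are fewer, and leave everybody else alone. In any comparison, at most $k$ deletions make both sides of (1) zero. The utility of $i$ is positive and at least $k/(n-1)$ times his maximum, so it cannot be increased by a factor of $n/k$. ∎

This game relies on one-sided attraction. Under symmetry a different idea is needed. In the next game, each player in a set $B$ has exactly one enemy in an attractive set $A$. If $A$ stays together, then all of $B$ must be admitted, and all players in both sets end up with an enemy.

**Theorem 4.** *Let $n=3m+1$ with $m\ge4$. There is an ASHG with $n$ players and symmetric and strict preferences in which no Pareto optimal partition is EF$k$ for any $k\le(n-13)/9$.*

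*Proof.* The players are $A=\{a_1,\dots,a_m\}$, $B=\{b_1,\dots,b_m\}$, a set $C$ of $m$ players, and a player $d$. Let $L=4m$. The symmetric values are as follows.

- Pairs within $A$ and pairs within $C$ have value $L$. Pairs within $B$ have value $1/m$.
- $v(a_i,b_j)=3$ for $i\ne j$, and $v(b,c)=2$ for $b\in B$ and $c\in C$.
- All other pairs have value $-M$, where $M$ exceeds the sum of all positive values.

The partition $\pi^*=\{A,\ B\cup C,\ \{d\}\}$ gives $(m-1)L$ to each player in $A$ and $2m+(m-1)/m$ to each player in $B$. It gives all other players their maximum possible utility.

Suppose that $\pi$ is Pareto optimal and EF$k$, where $m\ge3k+4$. Player $d$ is alone, since otherwise splitting him off benefits his whole coalition. Letting any other player replace $d$ shows that nobody has more than $k$ enemies in his coalition. We show that $\pi^*$ Pareto dominates $\pi$.

*Case 1: some coalition $S\in\pi$ contains $A$.* If $b_i\notin S$, then he values every subset of his coalition at less than $2m+1$. Replacing $a_i$ is worth at least $3(m-1-k)\ge2m+1$ to him after deletions, contrary to (1). So $B\subseteq S$. All players in $A\cup B$ then have negative utility, and $\pi^*$ dominates $\pi$.

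*Case 2: no coalition contains $A$.* Each player in $A$ has utility at most $(m-2)L+3m<(m-1)L$. It remains to show that no player in $B$ prefers $\pi$ to $\pi^*$. For this it suffices that each $S\in\pi$ satisfies $3x+2y\le2m$, where $x=|S\cap A|$ and $y=|S\cap C|$.

This is clear if $x=0$. If $x,y\ge1$, the bound on enemies gives $x,y\le k$, so $3x+2y\le5k\le2m$.

Finally, let $x\ge1$ and $y=0$, and choose $a\in A\setminus S$. He values every subset of his coalition at no more than $(m-x-1)L+3m<(m-x)L$. He has at most one enemy in $S$. Let him replace that enemy, or any member of $S$ if there is none. After deletions this is worth at least $(x-1-k)L$. Hence $x-1-k<m-x$, so $2x\le m+k$ and $3x\le2m$. ∎

## 5 Complexity of approximate envy-freeness

The $\Sigma_2^p$-hardness proof in [1] starts from a theorem of de Keijzer et al. [14] on additive allocation, which Bu and Tao [5] have since sharpened. The objects become players who are indifferent to everything, so the resulting preferences are neither symmetric nor strict. We start instead from an enlarged version of the three-player example in [1].

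**Example 1.** Take a set $P$ of $2U$ players, two rivals $a$ and $b$, and a player $e$. Pairs within $P$, and pairs of a rival and a member of $P$, have value $1$. Let $v(a,e)=v(b,e)=U$, and let all other values be prohibitively negative. If the rivals share $P$, the one with the smaller share can move to $e$ at no loss, and the other can take all of $P$. This is a Pareto improvement. Afterwards the first rival envies the second unless at least $U=(n-3)/2$ players are deleted.

In the reduction, a quantified formula determines whether $e$ can be released for this improvement. The encoding of the formula adapts the classical reduction to three-dimensional matching [12].

**Theorem 5.** *Fix $0<\varepsilon<1/2$. For ASHGs with symmetric and strict preferences and polynomially bounded integer values, it is $\Sigma_2^p$-hard to distinguish the following cases.*

1. *Some partition is Pareto optimal, envy-free, and Nash stable.*
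2. *No individually rational and Pareto optimal partition is EF$k$ for any $k\le(1/2-\varepsilon)n$.*

*Proof.* The following problem is $\Sigma_2^p$-complete [18]. Given a CNF formula $\psi$ over disjoint sets of variables $V_\exists$ and $V_\forall$, is there an assignment of $V_\exists$ that has no extension satisfying $\psi$?

Assume that $\psi$ has $r\ge2$ clauses. Obtain $\psi'$ by adding a new variable $y$ as a positive literal to every clause. Let $t$ be the number of variables of $\psi'$.

*The game.* The *formula players* are

- a player $w$ for each variable $w$;
- a player $o(\ell,h)$ for each of the $2t$ literals $\ell$ and each $h\in\{1,\dots,r\}$;
- for each $h$, a clause player $c_h$ and $t-1$ *fillers* of index $h$;
- a player $e$.

Add players $a$, $b$ and $d$, and let $n_0$ be the number of players so far. Let $U$ be the least multiple of $(r-1)r(r+1)$ with $U\ge n_0/\varepsilon$, and note that $U$ is even. Add a set $P$ of $2U$ players, grouped into $U$ *couples*. Then $n=2U+n_0$ and $U>(1/2-\varepsilon)n$.

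The following sets are called *teams*:

- for each literal $\ell$ of a variable $w$, the set $E_\ell=\{w,o(\ell,1),\dots,o(\ell,r)\}$, with $e$ added if $\ell=\neg y$;
- $\{c_h,o(\ell,h)\}$ for each literal $\ell$ in clause $h$ of $\psi'$;
- $\{f,o(\ell,h)\}$ for each filler $f$ of index $h$ and each literal $\ell$;
- $\{a,e\}$ and $\{b,e\}$.

Two teams share at most one player. The team $E_\ell$ is *heavy* if the variable of $\ell$ is in $V_\exists$. The symmetric values are as follows.

- Two members of a team $T$ have value $U/(|T|-2)$ if $T$ is heavy, and $U/(|T|-1)$ otherwise.
- Couples have value $2$. All other pairs within $P\cup\{a\}$ or within $P\cup\{b\}$ have value $1$.
- All remaining pairs have value $-M$, where $M$ is one more than the sum of all positive values.

These are nonzero integers of polynomial magnitude.

Call a set of mutual friends a *clique*. Individually rational partitions consist of cliques. Every clique is contained in a team, in $P\cup\{a\}$, in $P\cup\{b\}$, or in $\{d\}$. To see this, note first that the friends of a player in $P$ lie in $P\cup\{a,b\}$, that $a$ and $b$ are enemies, and that their only friend outside $P$ is $e$. Next, the friends of a clause player or filler are pairwise enemies. Finally, within the union of the sets $E_\ell$, variable players are pairwise enemies, and every other player has friends only in his own $E_\ell$.

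Consequently, a formula player gets more than $U$ from a clique exactly when it is a complete heavy team. He gets exactly $U$ from a complete non-heavy team, and less from a proper subset of one.

For an assignment $\tau$ satisfying $\psi'$, define a family $\mathcal C(\tau)$ of disjoint teams. It contains $E_\ell$ for each *false* literal $\ell$. For each $h$, the remaining $t$ players $o(\ell,h)$ are paired with $c_h$ and the $t-1$ fillers of index $h$, where $c_h$ receives a true literal of his clause. This family covers all formula players, except that it misses $e$ when $y$ is false.

*Yes-instances.* Suppose the assignment $x$ of $V_\exists$ has no extension satisfying $\psi$. Extend it to an assignment $\tau$ with $y$ true. Divide $P$ into sets $P_a$ and $P_b$ of size $U$ without separating a couple, and let

$$\pi=\mathcal C(\tau)\cup\{P_a\cup\{a\},\ P_b\cup\{b\},\ \{d\}\}.$$

Formula players get at least $U$, players $a$ and $b$ get $U$, and players in $P$ get $U+1$.

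For envy-freeness and Nash stability, it suffices to show $v_i(S)\le u_\pi(i)$ whenever $S$ is a subset of a coalition other than $\pi(i)$. We may assume that $S\cup\{i\}$ is a clique, since otherwise $v_i(S)<0$. Then $v_i(S)$ is at most $U+1$ for $i\in P$, at most $U$ for $i\in\{a,b\}$, and $0$ for $i=d$. For a formula player, $v_i(S)>U$ would make $S\cup\{i\}$ a heavy team, with $|S|=r\ge2$. This is impossible, because each heavy team is either a coalition of $\pi$ or has all its members in different coalitions.

For Pareto optimality, let $\pi'$ give every player at least his utility in $\pi$. Then $\pi'$ consists of cliques. It contains every heavy team $E_\ell$ of $\pi$, because $o(\ell,1)$ can get more than $U$ nowhere else. It contains no other heavy team, because all players in $V_\exists$ are already placed. So no formula player gains.

Every other variable player needs utility $U$ and is thus in a complete team. Hence, for each variable $w$, exactly one of $E_w$ and $E_{\neg w}$ belongs to $\pi'$. Declaring the corresponding literal false defines an extension $\tau'$ of $x$. Each $c_h$ is paired with some $o(\ell,h)$ for a literal $\ell$ of his clause. Then $E_\ell\notin\pi'$, so $\ell$ is true. Thus $\tau'$ satisfies $\psi'$, and by the choice of $x$ it makes $y$ true. Therefore $e$ is in the coalition $E_{\neg y}$.

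Players $a$ and $b$ must now each obtain $U$ from $P$, in different coalitions. Each is thus with exactly $U$ members of $P$, and no member of $P$ gets more than $U+1$. Nobody gains, so $\pi$ is Pareto optimal.

*No-instances.* Suppose every assignment of $V_\exists$ has an extension satisfying $\psi$. Let $\pi$ be individually rational, Pareto optimal, and EF$k$. If two coalitions meet $P$ and one of them contains neither $a$ nor $b$, merging them is a Pareto improvement. So either $P$ lies in one coalition, or it is divided between $\pi(a)$ and $\pi(b)$.

Assume the latter. Without loss of generality, $b$ is with at most $U$ members of $P$. Since $E_w$ and $E_{\neg w}$ intersect, some assignment of $V_\exists$ makes $\ell$ false for every heavy team $E_\ell\in\pi$. Extend it to an assignment $\tau$ that satisfies $\psi$ and makes $y$ false. Consider the partition

$$\mathcal C(\tau)\cup\{\{b,e\},\ P\cup\{a\},\ \{d\}\}.$$

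Every formula player gets at least $U$, and those who had more keep their coalitions. Player $b$ gets $U$. The players in $P\cup\{a,d\}$ get the most that any clique can give them, and $a$ strictly gains. This contradicts Pareto optimality.

So $P$ lies in one coalition. This coalition contains $a$ or $b$, since otherwise one of them is alone and adding him is a Pareto improvement. Say it is $P\cup\{a\}$. Player $b$ values every subset of his own coalition at no more than $U$. Replacing $a$ is worth at least $2U-k$ to him after deletions. Hence $k\ge U>(1/2-\varepsilon)n$. ∎

**Corollary 6.** *For symmetric and strict preferences, the following problems are $\Sigma_2^p$-complete in the strong sense.*

1. *Is there a Pareto optimal and envy-free partition?*
2. *Is there an individually rational, Pareto optimal, and EF$k$ partition? Here $k=k(n)$ is any fixed polynomial-time computable function with $k(n)\le(1/2-\varepsilon)n$ for some $\varepsilon>0$ and all large $n$.*

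*Proof.* Each deletion has an additive effect on (1), so EF$k$ can be checked by choosing up to $k$ most helpful deletions. Pareto optimality is in coNP. Both problems are therefore in $\Sigma_2^p$.

The second problem is hard by Theorem 5, since Nash stability implies individual rationality. For the first, note that $d$ is alone in every Pareto optimal partition of the constructed game. A player with negative utility would envy $d$. So every Pareto optimal and envy-free partition of this game is individually rational, and Theorem 5 applies again. ∎

## 6 Conclusions

Envy-freeness up to $k$ players can cost every player of an ASHG a factor of order $n/k$. We showed that this is the exact order for individually rational partitions under symmetric preferences, and for arbitrary partitions under general preferences. We also showed that the existence of a Pareto optimal and envy-free partition remains $\Sigma_2^p$-complete for symmetric and strict preferences, with a gap of almost $n/2$ deletions when individual rationality is required.

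Three questions remain open. For symmetric preferences without individual rationality, Theorem 4 excludes exact Pareto optimality but does not determine the best factor. With individual rationality, the number of deletions needed to guarantee Pareto optimality in symmetric games lies between about $n/2$ and $n$. Finally, we have not settled the complexity of combining Pareto optimality with EF1 when individual rationality is not required.
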